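# On the Limits of Per-Flow Traffic Reprofiling: The Case of a Single Link with $k$ FIFO Queues

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reprofiling flows before they reach a link lets simple schedulers meet hard deadlines with less bandwidth. This paper asks how much any per-flow reprofiling can achieve when the link has only $k$ fifo queues. The setting is a single link and fluid token bucket flows with bursts $b_i$ and deadlines $d_i$. Each reprofiler is arbitrary, except that it observes neither the other flows nor the link. The scheduler is arbitrary, except that every bit passes through exactly one of its $k$ queues.

We show that on every flow set such a system needs a bandwidth of at least $\frac{1}{2k}\sum_i b_i/d_i$, and that the constant is best possible. We also show that $k$ static priorities with peak-rate limiters, configured in polynomial time, are within a factor $4$ and within an additive $3.5R^*$ of the best such system. Here $R^*$ is the bandwidth needed by earliest deadline first. When deadlines span a ratio $\Delta$, having only $k$ queues costs a worst-case factor of $1+\Theta(\ln\Delta/k)$ over $R^*$. Reprofilers that only shrink the burst can cost a factor $\Delta^{1/k}$.

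## I. Introduction

Earliest deadline first (edf) meets the deadlines of token bucket flows with the least possible bandwidth [3], [4]. It also requires sorting, whereas most switch ports offer a handful of fifo queues. One way to make up for the missing queues is to alter the flows before they reach the port.

Song, Qiu, Guérin and Sariowan [1] study this option under the name *reprofiling*. They replace a token bucket $(r,b)$ by $(r,b')$ with $b'\le b$. They find the best bursts $b'$ for a fifo scheduler and for a static priority scheduler with one level per deadline, and the resulting bandwidth is often close to that of edf. They note that richer reprofilers may do better, and they leave open how several deadlines should share a priority level.

Their design could be improved in three places: the reprofiler, the mapping of traffic to queues, and the arbitration between queues. This paper lets all three be arbitrary and determines how much can be gained. We keep two restrictions. The link has $k$ fifo queues, and each reprofiler sees only its own flow. Reprofilers may use synchronized clocks, and the scheduler may choose a queue for every bit with full knowledge of the future.

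The answer is governed by the quantity
$$Q=\sum_i \frac{b_i}{d_i},$$
the bandwidth needed to give every burst a private rate that clears it on time. Let $R^*$ be the edf bandwidth, and let $\Delta$ be the ratio of the largest to the smallest deadline. For a single link and fluid traffic, we prove the following.

- **A sharp lower bound.** On every flow set, every such system needs a bandwidth of at least $Q/(2k)$. The constant $2$ is best possible for every $k$.
- **A simple design is nearly optimal on every flow set.** Static priorities with $k$ levels and peak-rate limiters need at most $4$ times the optimal bandwidth, and at most $3.5R^*$ more than it. The optimum is $(1+o(1))Q/k$ as $Q/(kR^*)$ grows.
- **The room left by burst reduction.** With $k$ queues, the largest possible gain over the reprofilers of [1] is a factor between $\Delta^{1/k}$ and $\Delta^{1/k}+1$.
- **The number of queues that edf is worth.** To stay within $1+\varepsilon$ of $R^*$ on all flow sets of spread $\Delta$, at least $\ln\Delta/(7\varepsilon)$ queues are necessary, and $\lceil\ln\Delta/\varepsilon\rceil$ are sufficient.

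Section II gives the model. Section III presents the lower bound, and Section IV the static priority design. Section V treats the approach to edf, and Section VI gives numerical values. Sections VII and VIII discuss related works and open questions. All proofs are in the appendices.

## II. Model Formulation

A link of rate $R$ carries $n$ fluid flows. Flow $i$ sends at most $b_i+r_is$ bits in any interval of length $s$, with $b_i>0$ and $r_i\ge0$. Each of its bits must leave the link within $d_i$ of its arrival. Flows with equal deadlines are merged, so that $d_1>\dots>d_n>0$. We write
$$\rho=\sum_i r_i,\qquad B(t)=\sum_{i:\,d_i\le t}b_i .$$
By [1, Propositions 1 and 2], no mechanism meets all deadlines with less bandwidth than
$$R^*=\sup_{t>0}\frac1t\sum_{i:\,d_i\le t}\big(b_i+r_i(t-d_i)\big),\tag{1}$$
and edf meets them with $R^*$. In particular, $\rho\le R^*$ and $B(t)\le R^*t$.

A **$k$-queue system** has two parts.

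1. *Reprofilers.* Each flow has a reprofiler, which gives each bit a *release time* no earlier than its arrival. Release times may be any measurable function of that flow's own arrival process. They may depend on absolute time and on the flow's future. They do not depend on other flows or on the link.
2. *A scheduler.* Each released bit joins one of $k$ queues and stays there until its *departure time*. Within a queue, a bit released strictly earlier than another does not depart strictly later. At most $R(y-x)$ bits depart in any interval $[x,y]$. The choice of queues and departure times may depend on the entire input of all flows.

A system is *valid* if it meets all deadlines on every conforming input. Let $R_k^*$ be the infimum of the rates of valid $k$-queue systems for the given flow set. Then $R_k^*\ge R^*$.

The definition covers fifo ($k=1$), static priorities, round robin over $k$ classes, gated and rotating queues, and adaptive mappings of packets to queues. It allows reprofilers to tag their traffic, since the scheduler already knows everything. It also covers randomized systems whose guarantee holds for every outcome of their coins.

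The definition excludes feedback from the link and the transfer of bits between queues. It also excludes a reprofiler shared by all flows, which could simply run edf itself.

The lower bounds use only one property of the scheduler. A **$j$-chain** is a sequence of $j$ bits whose release times strictly increase and whose departure times strictly decrease. No two bits of a chain can share a queue, so a $k$-queue system never produces a $(k+1)$-chain.

## III. Arbitrary Schedulers with $k$ Queues

Our first result holds for every flow set and does not involve the token rates.

**Proposition 1.** *Every valid $k$-queue system has rate*
$$R\ \ge\ \frac{Q}{2k}=\frac1{2k}\sum_{i=1}^n\frac{b_i}{d_i}.\tag{2}$$

The proof is in Appendix B-B. The intuition is that a reprofiler never knows when the link is busy. At an instant chosen by an adversary, it may therefore be releasing at a rate of about $b_i/d_i$. A fifo queue can absorb such traffic in two ways. It can hold one link's worth of urgent bursts as backlog, and it can carry one link's worth of smoothed traffic. Anything beyond that must be overtaken, which takes another queue.

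Two obstacles separate this intuition from a proof. Reprofilers with clocks can try to keep congestion at different time scales from coinciding, and the scheduler need not use fixed classes. The proof handles both by building its time windows from the behavior of the given system.

The following family shows that (2) is sharp. For $M>1$ and $\eta\ge0$, the **staircase** $\mathcal G(n,M,\eta)$ has deadlines $1,M,\dots,M^{n-1}$, corresponding bursts $1,\ M-1,\ M^2-M,\ \dots$, and all token rates equal to $\eta$. It satisfies
$$B(M^p)=M^p\quad(0\le p<n),\qquad 1\le R^*\le1+n\eta,\qquad Q=1+(n-1)\Big(1-\frac1M\Big).\tag{3}$$

**Proposition 2.** *If $n\le2k$, then $\mathcal G(n,M,\eta)$ has a valid $k$-queue system of rate $1+n\eta$, using static priorities and peak-rate limiters. Consequently, for every $k$, the constant $2$ in (2) cannot be reduced.*

The proof is in Appendix C-B. It places two flows in each queue, one unshaped and one smoothed.

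## IV. Static Priorities with Peak-Rate Reprofiling

### A. The design

Given a target link delay $T<d_i$, the **peak-rate reprofiler** of flow $i$ is a fifo buffer drained at the constant rate $r_i+b_i/(d_i-T)$. Its delay is at most $d_i-T$. A greedy shaper preserves the arrival constraints of its input [5, Section 1.5]. Hence the reprofiler releases at most
$$\sigma_i(s)=r_is+b_i\min\Big\{1,\frac{s}{d_i-T}\Big\}\tag{4}$$
bits in any interval of length $s$. If $T=d_i$, the flow is left unchanged and the minimum in (4) is read as $1$.

Split the flows into at most $k$ classes of consecutive deadlines, and give higher priority to classes with smaller deadlines. In a class with smallest deadline $T$ and largest deadline $U$, reprofile every flow for the target $T$. Define
$$A_{T,U}(s)=B(T)+\sum_{i:\,T<d_i\le U}b_i\min\Big\{1,\frac{s}{d_i-T}\Big\},\qquad \Lambda(T,U)=\rho+\sup_{s\ge0}\frac{A_{T,U}(s)}{T+s}.\tag{5}$$
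Let $\widetilde R_k$ be the minimum, over all such splits, of the largest $\Lambda(T,U)$ among the classes.

**Proposition 3.** *The design is valid at any rate that is at least $\Lambda(T,U)$ for every class. Moreover,*
$$R_k^*\ \le\ \widetilde R_k\ \le\ R^*+\rho+\frac Qk .$$

The proof is in Appendix C-A. The supremum in (5) is attained at $s=0$ or at some $s=d_i-T$, so running sums give each $\Lambda$ in $O(n)$ operations. Dynamic programming over the class boundaries then gives $\widetilde R_k$ and its split in $O(n^3)$ operations.

### B. Comparison with the best $k$-queue system

The next proposition bounds what more elaborate reprofilers and schedulers can add to this design.

**Proposition 4.** *For every flow set and every $k$:*

1. $\widetilde R_k\le4R_k^*$.
2. $\widetilde R_k\le R_k^*+\frac52R^*+\rho\le R_k^*+\frac72R^*$.
3. *If $q=Q/(kR^*)$ is at least $1$, then $\;q-\ln q-\frac92\ \le\ R_k^*/R^*\ \le\ q+2$.*

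The proof is in Appendix C-C. The comparison is with the best system for the *same* flow set and the *same* number of queues. By part 2, the design is asymptotically optimal whenever the shortage of queues is costly, that is, when $R_k^*/R^*$ is large. By part 3, the optimal bandwidth in that regime is asymptotically $Q/k$.

### C. Comparison with burst reduction

The reprofilers of [1] keep the rate $r_i$, so they can remove at most $r_id_i$ from a burst. They therefore do little for a flow whose rate is small relative to $b_i/d_i$, and no scheduler can compensate for this.

**Proposition 5.** *Let $k\ge1$ and $\Delta>1$.*

1. *Consider $\mathcal G(k+1,\Delta^{1/k},\eta)$ with $\eta>0$. Every valid $k$-queue system whose reprofilers are token bucket shapers $(r_i,b_i')$ has rate at least $(1-(k+1)\eta)\,\Delta^{1/k}$. In contrast, $\widetilde R_k\le1+(k+1)\eta$.*
2. *On any flow set with $d_1/d_n\le\Delta$, static priorities with $k$ levels and no reprofiling are valid at rate $(\Delta^{1/k}+1)R^*$.*

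The proof is in Appendix C-D. Letting $\eta\to0$ shows that the largest gain over burst reduction lies between $\Delta^{1/k}$ and $\Delta^{1/k}+1$. By Proposition 4, peak-rate limiters obtain all of the available gain on every flow set, up to a factor $4$.

## V. Approaching EDF

We now consider the worst case over flow sets, including the regime where $k$ is large and $R_k^*$ is close to $R^*$. Let $\Gamma_k(\Delta)$ be the supremum of $R_k^*/R^*$ over flow sets with $d_1/d_n\le\Delta$.

**Proposition 6.** *Let $\Delta>1$ and $\lambda=(\ln\Delta)/k$. Then*
$$1+\frac\lambda7\ \le\ \Gamma_k(\Delta)\ \le\ 1+\lambda .\tag{6}$$
*If $\lambda\ge1$, then also $\Gamma_k(\Delta)\ge\lambda-\ln\lambda-\frac92$. Finally, for every integer $N\ge1$,*
$$\Gamma_k(\Delta)\ \ge\ 1+(c_N-1)\,\frac{e^\lambda-1}{N+e^\lambda-1},\qquad c_N=\frac{N+1}{N}\sum_{m=1}^N\frac1{m+1}.\tag{7}$$

The proof is in Appendix D. The upper bound uses peak-rate reprofilers and geometrically spaced classes, and it applies edf to the heads of the $k$ queues.

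Taken together, Propositions 5 and 6 show that reprofiling can replace a worst-case factor $\Delta^{1/k}$ by $1+\ln\Delta^{1/k}$. They also show that the overhead $\ln\Delta^{1/k}$ cannot be reduced by more than a constant factor.

## VI. Evaluation

The values below come from the formulas above. No simulation is involved.

### A. A five-flow configuration

Take $\mathcal G(5,10,0)$, with deadlines from $1$ to $10^4$. It has $R^*=1$ and $Q=4.6$. Propositions 1 and 3 give
$$2.3\le R_1^*\le3.44,\qquad 1.15\le R_2^*\le1.82,\qquad R_3^*=1 .$$
Exactly three queues are thus needed to match edf, whatever the reprofilers and the scheduler. More generally, if $M>n-1$, then $Q>n-1$, and $\mathcal G(n,M,0)$ needs exactly $\lceil n/2\rceil$ queues to match edf.

### B. Worst-case flow sets

Table I covers deadlines that span four decades. Lower bounds are rounded down and upper bounds are rounded up.

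**Table I.** Worst-case bandwidth relative to edf for $\Delta=10^4$.

| $k$ | Burst reduction: at least | Any reprofiling: at least, by (7) | Peak-rate reprofiling: at most, by (6) |
|---|---|---|---|
| 1 | 10000 | 6.15 ($N=2000$) | 10.22 |
| 2 | 100 | 2.72 ($N=50$) | 5.61 |
| 4 | 10 | 1.58 ($N=12$) | 3.31 |
| 8 | 3.16 | 1.22 ($N=6$) | 2.16 |

With eight queues, some flow sets need 22% more bandwidth than edf under every design in our model. These worst cases do not conflict with the favorable averages in [1], which concern other flow sets, with deadline spreads of at most $20$ in the multi-flow experiments.

## VII. Related Works

*a) Reprofiling.* The closest work is [1], from which we take the problem and the benchmark (1). Its sequel [2] uses two-slope reprofilers, of which (4) is an instance, with edf-type schedulers over multiple hops. Shapers have also been combined with static priorities [6], [8] and with edf [7]. These works analyze or optimize particular mechanisms. We know of no earlier lower bound that covers all per-flow reprofilers together with all $k$-queue schedulers.

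*b) Approximating edf with fifo queues.* Rotating priority queues [9], calendar queues [10] and SP-PIFO [11] emulate a sorted queue with several fifo queues. Our lower bounds apply to such designs as long as each packet is enqueued once and none is dropped. Geometrically spaced priority levels go back to Lehoczky and Sha [12]. For strictly periodic tasks, fifo with suitable offsets can reproduce other schedules [13]. That relies on arrival times being known in advance, which token buckets do not provide.

*c) Sorting with queues.* The fact that $k$ parallel queues cannot reverse $k+1$ items is classical [14], [15]. Our task is to force such a reversal when the reprofilers, and not the adversary, choose the release times.

*d) Density bounds.* The rate $b_i/d_i$ is that of the average rate heuristic in speed scaling [16]. Averaging over time windows to obtain harmonic lower bounds is standard in windows scheduling [17] and video broadcasting [18], and Lemma 8 borrows this idea. Those works have no fifo constraint. The interplay with overtaking, and the window construction behind Proposition 1, are to our knowledge new.

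## VIII. Conclusion and Future Work

For fluid flows on one link with $k$ fifo queues, the least bandwidth achievable with independent per-flow reprofilers is within a constant factor of $R^*+Q/k$ on every flow set. Static priorities with peak-rate limiters attain it up to a factor $4$ and up to an additive $3.5R^*$. Larger gains require more queues, coordination between flows, or feedback from the link.

The constant in Proposition 1 is exact. We do not know the best constants in Propositions 4 and 6. The lower bounds carry over to packet systems whose bursts consist of whole packets, but the upper bounds would need packetization terms. Delayed feedback and multiple hops are natural next cases.

## Appendix A. Summary of Notation

| Notation | Definition |
|---|---|
| $r_i,\ b_i,\ d_i$ | token rate, burst and deadline of flow $i$ |
| $\rho,\ Q$ | $\sum_i r_i$ and $\sum_i b_i/d_i$ |
| $B(t)$ | total burst of the flows with deadline at most $t$ |
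| $\Delta$ | bound on the deadline spread $d_1/d_n$ |
| $R^*$ | edf bandwidth |
| $R_k^*$ | infimum bandwidth of valid $k$-queue systems |
| $\widetilde R_k$ | bandwidth of the design of Section IV |
| $A_{T,U},\ \Lambda(T,U)$ | class load and class rate, see (5) |
| $\mathcal G(n,M,\eta)$ | staircase flow set |
| $\Gamma_k(\Delta)$ | worst-case value of $R_k^*/R^*$ |

## Appendix B. Proofs for Arbitrary Schedulers

Throughout this appendix, fix a valid $k$-queue system of rate $R$.

### A. Scenarios

A *burst* $(i,a)$ is the input in which flow $i$ sends $b_i$ bits at time $a\ge0$ and nothing at any other time. Its *lifetime* is $[a,a+d_i]$. A *scenario* is a set of bursts with at most one per flow, all other flows being silent. Every scenario is a conforming input. A scenario *lies in* an interval if all its lifetimes do.

Since a reprofiler sees only its own flow, **the bits of a burst have the same release times in every scenario that contains it**. By validity, these times lie in the burst's lifetime.

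A *schedule* of a scenario gives each bit a departure time between its release and the end of its lifetime, with at most $R(y-x)$ bits departing in any $[x,y]$. A scenario is *$j$-forcing* if every one of its schedules contains a $j$-chain.

**Lemma 7.**

1. *A nonempty scenario is $1$-forcing. A scenario that contains a $j$-forcing scenario is $j$-forcing.*
2. *Every scenario has a schedule, and no scenario is $(k+1)$-forcing.*
3. *Let $F\subseteq S$ be scenarios, where $F$ is $j$-forcing and lies in $[y,y']$. In a schedule of $S$ with no $(j+1)$-chain, every bit released before $y$ departs by $y'$.*

*Proof.* A schedule of a scenario restricts to a schedule of any subset, which gives part 1. The system itself produces a schedule with no $(k+1)$-chain, which gives part 2. For part 3, the schedule contains a $j$-chain of bits of $F$, all released at or after $y$ and all departing by $y'$. A bit released before $y$ and departing after $y'$ would extend this chain. ∎

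### B. Proof of Proposition 1

Fix a horizon $L$. Call the burst $(i,pd_i)$ a *slot* if $p\ge0$ is an integer and $(p+1)d_i<L$. There are finitely many slots, and flow $i$ has at least $L/d_i-1$ of them. In this proof, all scenarios consist of slots.

**Step 1: grids.** For each $j\in\{1,\dots,k+1\}$ we build a *level-$j$ grid*
$$0=z_0<z_1<\dots<z_\ell<z_{\ell+1}=L .$$
Given $z_h$, let $z_{h+1}$ be the least $y<L$ such that some $j$-forcing scenario lies in $[z_h,y]$. If there is no such $y$, set $\ell=h$ and $z_{h+1}=L$. The half-open intervals $[z_h,z_{h+1})$ are the *level-$j$ cells*. By construction:

- **(G1)** No $j$-forcing scenario lies in a level-$j$ cell.
- **(G2)** For $h<\ell$, some $j$-forcing scenario lies in the closed interval $[z_h,z_{h+1}]$.

By (G1) and Lemma 7(1), no slot lies in a level-$1$ cell. By Lemma 7(2), level $k+1$ has the single cell $[0,L)$, in which every slot lies. For $1\le j\le k$, let $\mathcal T_j$ be the set of slots that lie in a level-$(j+1)$ cell but in no level-$j$ cell. Every slot then belongs to at least one $\mathcal T_j$.

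We show that the slots of each $\mathcal T_j$ contain at most $2RL$ bits in total. This gives
$$\sum_i b_i\Big(\frac{L}{d_i}-1\Big)\le2kRL ,$$
and (2) follows as $L\to\infty$.

**Step 2: charging.** Fix $j$, and let $z_0,\dots,z_{\ell+1}$ be the level-$j$ grid. For $1\le h\le\ell$, let $S_h$ be the set of slots $(i,a)\in\mathcal T_j$ with $a<z_h\le a+d_i$. It has at most one slot per flow, so it is a scenario. Charge to $h$ the following bits of $S_h$:

- (a) those released in $[z_{h-1},z_h)$;
- (b) those released at or after $z_h$ whose slot ends before $z_{h+1}$.

Every bit of a slot $(i,a)\in\mathcal T_j$ is charged. Indeed, the slot lies in no level-$j$ cell. So $(a,a+d_i]$ contains grid points $z_u,\dots,z_v$ with $1\le u\le v\le\ell$, where $z_{u-1}\le a$ and $a+d_i<z_{v+1}$. A bit released before $z_v$ is charged under (a) to one of $u,\dots,v$. Any other bit is charged under (b) to $v$.

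**Step 3: at most $R(z_{h+1}-z_{h-1})$ bits are charged to $h$.** All these bits are released at or after $z_{h-1}$.

Suppose first that every slot of $S_h$ ends before $z_{h+1}$. In any schedule of $S_h$, the charged bits depart in $[z_{h-1},z_{h+1}]$, and the bound follows.

Suppose instead that some slot of $S_h$ ends at or after $z_{h+1}$. Then $h<\ell$, and that slot's lifetime contains $[z_h,z_{h+1}]$. Let $C$ be the level-$(j+1)$ cell that contains $z_h$. Every slot of $S_h$ contains $z_h$ and lies in a level-$(j+1)$ cell, so it lies in $C$. Hence $[z_h,z_{h+1}]\subseteq C$ as well.

By (G2), take a $j$-forcing scenario $F$ that lies in $[z_h,z_{h+1}]$. Let $S$ consist of $F$ together with the slots of $S_h$ whose flows do not appear in $F$. Then $S$ is a scenario that lies in $C$. By (G1) at level $j+1$, it has a schedule with no $(j+1)$-chain. In that schedule, the following bits all depart in $[z_{h-1},z_{h+1}]$:

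- all bits of $F$, because $F$ lies in $[z_h,z_{h+1}]$;
- the bits of $S\setminus F$ charged to $h$ under (a), by Lemma 7(3);
- the bits of $S\setminus F$ charged to $h$ under (b), because their slots end before $z_{h+1}$.

A flow $i$ that appears in $F$ contributes $b_i$ bits to this list, and at most $b_i$ of its bits are charged to $h$. The list is therefore at least as large as the total charge to $h$, and the bound follows.

**Step 4: summing.** The slots of $\mathcal T_j$ contain at most $R\sum_{h=1}^{\ell}(z_{h+1}-z_{h-1})\le2RL$ bits. ∎

### C. A nesting lemma

Propositions 4 and 6 need windows of prescribed length. Say that $T>0$ *has depth $j$* if, for every $x\ge0$, some $j$-forcing scenario lies in $[x,x+T]$ and contains a burst of every flow with $d_i\le T$. By Lemma 7:

- $d_n$ has depth $1$.
- If $T$ has depth $j$, so does every $T'>T$. It suffices to let the additional flows burst at $x$.
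- No $T$ has depth $k+1$.

**Lemma 8.** *Suppose that $T$ has depth $j$, and that for some $s>0$ and some integer $N\ge1$,*
$$\frac{N+1}{N}\sum_{m=1}^N\frac{B(T+ms)}{m(m+1)}\ >\ R\,(T+s).\tag{8}$$
*Then $T+Ns$ has depth $j+1$.*

*Proof.* Fix $x\ge0$ and put $x_h=x+hs$. Let $I$ be the set of flows with $T<d_i\le T+Ns$. For $i\in I$, let $m_i=\lceil(d_i-T)/s\rceil$, so that $1\le m_i\le N$.

Consider the bursts $(i,x_p)$ for $p=0,\dots,N-m_i$. The lifetime of $(i,x_p)$ ends by $x_{p+m_i}+T$, so it lies in $[x,x+T+Ns]$. For $p<h<p+m_i$, charge to $h$ the bits of this burst released in $[x_{h-1},x_h)$. Charge all its remaining bits to $h=p+m_i$.

Let $f_i(h)$ be the largest charge that any one of these bursts of flow $i$ makes to $h$. Each $h\in\{1,\dots,N\}$ is charged by at most $m_i$ of them, and together they contain $(N-m_i+1)b_i$ bits. Therefore
$$\frac1N\sum_{h=1}^Nf_i(h)\ \ge\ b_i\,\frac{N-m_i+1}{Nm_i}\ =\ b_i\,\frac{N+1}{N}\sum_{m=m_i}^N\frac1{m(m+1)} .$$
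Sum this over $i\in I$ and add $B(T)$. Since $\frac{N+1}{N}\sum_{m=1}^N\frac1{m(m+1)}=1$, the right-hand side becomes the left-hand side of (8). So some $h$ satisfies
$$B(T)+\sum_{i\in I}f_i(h)>R(T+s).\tag{9}$$

Since $T$ has depth $j$, there is a $j$-forcing scenario $F$ that lies in $[x_h,x_h+T]$ and contains every flow with $d_i\le T$. No flow of $I$ fits in this interval. Form $S$ by adding to $F$, for each $i\in I$, a burst that attains $f_i(h)$. Then $S$ lies in $[x,x+T+Ns]$ and contains every flow with $d_i\le T+Ns$.

Suppose that a schedule of $S$ has no $(j+1)$-chain. Consider a bit of $S$ charged to $h$. It is released at or after $x_{h-1}$. If it is released before $x_h$, it departs by $x_h+T$ by Lemma 7(3). Otherwise $h=p+m_i$ for its burst, so its lifetime ends by $x_h+T$.

Thus the bits charged to $h$ and the $B(T)$ bits of $F$ all depart in $[x_{h-1},x_h+T]$, an interval of length $T+s$. This contradicts (9), so $S$ is $(j+1)$-forcing. ∎

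## Appendix C. Proofs for Static Priorities

### A. Proof of Proposition 3

*Validity.* Consider a bit of the class with smallest deadline $T$ and largest deadline $U$. Suppose that it is released at $y$ and departs at $y+T'$. Let $y-s$ be the start of the busy period, for this class and the higher ones, that contains $y$.

Throughout $[y-s,y+T']$ the link works at rate $R$. It serves only higher-priority bits released in that interval, and bits of the class released in $[y-s,y]$. A higher-priority flow releases at most $b_i+r_i(s+T')$ such bits, and a flow of the class releases at most $\sigma_i(s)$. Hence
$$R(s+T')\le A_{T,U}(s)+\rho(s+T').\tag{10}$$
If $R\ge\Lambda(T,U)$, then $R>\rho$ and $A_{T,U}(s)\le(R-\rho)(s+T)$. So (10) gives $T'\le T$. The reprofiler adds at most $d_i-T$, and the deadline is met. This proves $R_k^*\le\widetilde R_k$.

*The upper bound.* Scan the flows by increasing deadline. The first flow opens a class. Add flows to the current class as long as the sum of $b_i/d_i$ over its members, excluding the one that opened it, stays at most $Q/k$. A flow that would break this limit opens the next class.

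Each opening after the first accounts for more than $Q/k$ of the sum $Q$, using the new opener and the non-opening members of the preceding class. These sets of flows are disjoint, so there are at most $k$ classes.

Fix a class and put $t=T+s$. Flows with $d_i\le t$ contribute at most $B(t)\le R^*t$ to $A_{T,U}(s)$. A flow of the class with $d_i>t$ did not open the class, and it contributes
$$b_i\,\frac{t-T}{d_i-T}\le\frac{b_i}{d_i}\,t .$$
Hence $A_{T,U}(s)\le(R^*+Q/k)\,t$, and $\Lambda(T,U)\le\rho+R^*+Q/k$. ∎

### B. Proof of Proposition 2

Group the flows into consecutive pairs, leaving one flow alone if $n$ is odd. This uses at most $k$ classes. For a pair with deadlines $T$ and $U=MT$, we have $B(T)=T$, and the second burst is $U-T$. So
$$A_{T,U}(s)=T+\min\{s,U-T\}\le T+s .$$
For a lone flow, $A_{T,T}(s)=T$. Hence $\widetilde R_k\le1+n\eta$, and Proposition 3 gives validity.

Now take $n=2k$, $\eta\to0$ and $M\to\infty$. By (3), $Q\to2k$, while $R_k^*\to1$. ∎

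### C. Proof of Proposition 4

*Part 1.* We have $\rho\le R^*\le R_k^*$, and $Q/k\le2R_k^*$ by Proposition 1. Proposition 3 then gives $\widetilde R_k\le4R_k^*$.

*Part 2.* Fix a valid $k$-queue system of rate $R$. We derive a split of the flows from it.

Let $T_1=d_n$. Given $T_j$, let $T_{j+1}$ be the smallest deadline $d$ for which (8) holds with $T=T_j$ and some $s,N$ satisfying $T_j+Ns\le d$. Stop if there is no such deadline. By Lemma 8, $T_j$ has depth $j$, so there are at most $k$ values $T_j$. Let class $j$ consist of the flows with $T_j\le d_i<T_{j+1}$, with no upper limit for the last class.

Fix a class, with smallest deadline $T$ and largest deadline $U$. We claim that for all $s\ge0$,
$$A_{T,U}(s)\ \le\ R(T+s)+R^*\Big(T+\frac52s\Big).\tag{11}$$
If $s=0$ or $T+s>U$, then $A_{T,U}(s)\le B(T+s)\le R^*(T+s)$, and (11) holds.

Otherwise let $N=\lfloor(U-T)/s\rfloor\ge1$ and $B_m=B(T+ms)$. Since $T+Ns\le U$, the choice of classes implies that (8) fails. In particular,
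$$\sum_{m=2}^N\frac{B_m}{m(m+1)}\le R(T+s).\tag{12}$$
In (5), a flow with $d_i\le T+2s$ has weight at most $1$. For $3\le m\le N+1$, a flow with $T+(m-1)s<d_i\le T+ms$ has weight at most $1/(m-1)$. Also $U<T+(N+1)s$. Summation by parts therefore gives
$$A_{T,U}(s)\le\sum_{m=2}^N\frac{B_m}{m(m-1)}+\frac{B_{N+1}}{N}.$$
Now use $\frac1{m(m-1)}=\frac1{m(m+1)}+\frac2{(m-1)m(m+1)}$, the bound (12), and $B_m\le R^*(T+ms)$. This yields
$$
\begin{aligned}
A_{T,U}(s)-R(T+s)&\le R^*\left[\sum_{m=2}^N\frac{2(T+ms)}{(m-1)m(m+1)}+\frac{T+(N+1)s}{N}\right]\\
&=R^*\left[T\Big(\frac12+\frac1{N+1}\Big)+s\Big(\frac52-\frac1{N+1}\Big)\right],
\end{aligned}
$$
which proves (11). Hence $\Lambda(T,U)\le\rho+R+\frac52R^*$ for every class. Taking the infimum over valid systems proves part 2.

*Part 3.* The upper bound follows from Proposition 3. For the lower bound, keep the classes above and take $s=TR/R^*\ge T$. For a flow of the class,
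$$\frac1{d_i}=\frac1{\max\{s,d_i\}}+\int_T^s\frac{\mathbf 1[t\ge d_i]}{t^2}\,dt .$$
By (5), the sum of $b_i/\max\{s,d_i\}$ over the class is at most $A_{T,U}(s)/s$. Using (11) and $B(t)\le R^*t$,
$$\sum_{i\in\text{class}}\frac{b_i}{d_i}\ \le\ \frac{A_{T,U}(s)}{s}+R^*\ln\frac sT\ \le\ R+R^*\Big(\frac92+\ln\frac R{R^*}\Big).$$
There are at most $k$ classes, so $q\le R/R^*+\frac92+\ln(R/R^*)$. If $R/R^*\le q$, this gives $R/R^*\ge q-\ln q-\frac92$. If $R/R^*>q$, the same inequality is immediate. ∎

### D. Proof of Proposition 5

*Part 1.* Let $M=\Delta^{1/k}$ and $n=k+1\le2k$. The bound on $\widetilde R_k$ was shown in Appendix C-B.

Number the flows by $p=0,\dots,k$, so that flow $p$ has deadline $M^p$. A shaper $(r_i,b_i')$ releases $b_i'$ bits of a burst at once, and it releases the last bit after $(b_i-b_i')/r_i$. Validity thus requires $b_i'\ge b_i-\eta d_i$. So the bursts of flows $0,\dots,p$ contain at least $(1-n\eta)M^p$ bits that are released on arrival.

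Suppose that $R<(1-n\eta)M$, and choose $\tau>0$ with $R(1+k\tau)<(1-n\eta)M$. Let flow $p$ burst at time $(k-p)\tau$. We show by induction that the bursts of flows $0,\dots,p$ form a $(p+1)$-forcing scenario. This is clear for $p=0$.

For $p\ge1$, the bursts of flows $0,\dots,p-1$ lie in $[(k-p+1)\tau,\ k\tau+M^{p-1}]$. Consider a schedule with no $(p+1)$-chain. By Lemma 7(3), the bits that flow $p$ releases on arrival depart by $k\tau+M^{p-1}$. So do all bits of flows $0,\dots,p-1$. Hence
$$(1-n\eta)M^p\le R(k\tau+M^{p-1})\le R(1+k\tau)M^{p-1},$$
a contradiction. This completes the induction, and the case $p=k$ contradicts Lemma 7(2).

*Part 2.* Let $\delta=\Delta^{1/k}$. Group the flows in order of deadline into at most $k$ classes, each with $U\le\delta T$. Without reprofiling, (10) holds with $A_{T,U}(s)$ replaced by $B(U)\le\delta R^*T$. At the rate $(\delta+1)R^*\ge\delta R^*+\rho$, this gives $T'\le T$. ∎

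## Appendix D. Proof of Proposition 6

Let $\delta=\Delta^{1/k}=e^\lambda$.

**Upper bound.** Give queue $c\in\{0,\dots,k-1\}$ the target $d_n\delta^c$. Assign flow $i$ to a queue whose target, denoted $\theta_i$, satisfies $\theta_i\le d_i\le\delta\theta_i$. Give the flow the peak-rate reprofiler for that target.

The link runs edf, with a bit of flow $i$ due $\theta_i$ after its release. Bits of the same queue are then served in order of release, so this is a $k$-queue system. By the edf schedulability condition [3], [4], all these local deadlines are met if
$$\sum_{i:\,\theta_i\le t}\sigma_i(t-\theta_i)\le Rt\qquad\text{for all }t>0.\tag{13}$$
In that case the system is valid, since each reprofiler adds at most $d_i-\theta_i$.

Let $\alpha_i(u)=(b_i+r_i(u-d_i))\,\mathbf 1[u\ge d_i]$, and define
$$\Psi_i(t)=t\int_{[0,\delta t]}\frac{d\alpha_i(u)}{\max\{u,t\}}=\frac{\alpha_i(\delta t)}{\delta}+t\int_t^{\delta t}\frac{\alpha_i(u)}{u^2}\,du .$$
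By (1), $\sum_i\alpha_i(u)\le R^*u$. The second expression then gives $\sum_i\Psi_i(t)\le R^*(1+\lambda)\,t$.

Now let $t\ge\theta_i$, so that $d_i\le\delta\theta_i\le\delta t$. The measure $d\alpha_i$ has an atom $b_i$ at $d_i$ and density $r_i$ beyond it. The first expression gives
$$\Psi_i(t)\ \ge\ b_i\min\Big\{1,\frac t{d_i}\Big\}+r_i\,\frac{\delta t-d_i}{\delta}\ \ge\ b_i\min\Big\{1,\frac{t-\theta_i}{d_i-\theta_i}\Big\}+r_i(t-\theta_i)=\sigma_i(t-\theta_i).$$
Hence (13) holds with $R=R^*(1+\lambda)$.

**Lower bounds.** Take $\mathcal G(n,M,0)$ with $M^{n-1}=\Delta$. It has $R^*=1$, and $B(t)\ge t/M$ for $1\le t\le\Delta$. As $n\to\infty$, we have $M\to1$ and $Q\to1+\ln\Delta$. Proposition 1 therefore gives
$$\Gamma_k(\Delta)\ge\lambda/2 .\tag{14}$$
Since $q-\ln q$ increases for $q\ge1$, Proposition 4(3) gives $\Gamma_k(\Delta)\ge\lambda-\ln\lambda-\frac92$ when $\lambda\ge1$.

To prove (7), consider a valid system of rate $R$ for this flow set. For $j=1,\dots,k$, apply Lemma 8 with $T=\delta^{j-1}$ and $s=(\delta-1)T/N$, so that $T+Ns=\delta^j\le\Delta$. The left-hand side of (8) is at least $(T+c_Ns)/M$. Thus (8) holds for all these $j$ if
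$$R<\frac1M\cdot\frac{N+c_N(\delta-1)}{N+\delta-1}.$$
In that case $\Delta$ would have depth $k+1$, which is impossible. Letting $n\to\infty$ proves (7).

It remains to prove the lower bound in (6). Since $c_4=77/48$, the bound (7) with $N=4$ reads
$$\Gamma_k(\Delta)\ge1+\frac{29}{48}\,g(\lambda),\qquad g(\lambda)=\frac{e^\lambda-1}{e^\lambda+3}.$$
The function $g$ is increasing, with $g(0)=0$. Its derivative $4e^\lambda/(e^\lambda+3)^2$ is at least $1/4$ on $[0,\ln9]$. There are three cases.

- If $\lambda\le\ln9$, then $\frac{29}{48}g(\lambda)\ge\frac{29}{192}\lambda\ge\lambda/7$.
- If $\ln9\le\lambda\le2.8$, then $\frac{29}{48}g(\lambda)\ge\frac{29}{48}\cdot\frac23>0.4\ge\lambda/7$.
- If $\lambda\ge2.8$, then (14) gives $\Gamma_k(\Delta)\ge\lambda/2\ge1+\lambda/7$. ∎
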